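# Predicting Gaussian Waypoints in Polynomial Time: An Information-Rate Bound That Is Tight under the Noisy-XOR Conjecture

Claude

*Autonomous unpublished manuscript*

## Abstract

A predictive robot-programming system must learn a model of its user quickly, from few waypoints, and with no knowledge of the task. We determine how many waypoints this takes. The user is a hidden Markov model with $n$ states and arbitrary topology. Its intended movements lie in a bounded set of fixed dimension and are corrupted by Gaussian noise of known covariance. Let $R$ be the mutual information per waypoint between the intended and recorded movements. We derive a polynomial-time predictor whose average log-loss regret over $T$ waypoints is at most $(R+\delta)\log n/(2\log T)$, for any fixed $\delta>0$, once $n$ and $\log T/\log n$ are large enough. It is given neither $n$ nor $R$, and it needs no separation, rank, or mixing condition. Assuming the noisy-XOR conjecture, no polynomial-time predictor has a smaller leading constant, at any rate up to the Shannon capacity of the workspace. Under that conjecture, regret $\varepsilon$ therefore takes $n^{(1+o(1))R/(2\varepsilon)}$ waypoints in the worst case, where $n\to\infty$ and then $\varepsilon\to0$. We also bound the resulting loss of programming time.

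## 1 Introduction

Teaching waypoints to a manipulator is slow, and much of the work is repetitive. Dixon, Dolan, and Khosla (2004) proposed Predictive Robot Programming (PRP) to exploit the repetition. Their system fits a Continuous-Density Hidden Markov Model (CDHMM) to the waypoints taught so far and offers to move the robot to the next one. They identified three obstacles: the structure of the task is unknown, data are scarce, and computation is limited. Their guarantee concerns the means of individual states. It leaves open how well such a system can predict, compared with an oracle that knows the user's model.

Either scarce data or limited computation could be handled alone. With unlimited computation, about $n^2$ waypoints suffice to predict an $n$-state Gaussian model. With unlimited data, one can quantize the waypoints and count subsequences. We ask what is possible when both are limited.

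Human imprecision is the main difficulty. Two demonstrations of a subtask never coincide, and any method that counts quantized subsequences spends data on the many ways of missing a target. A coarse quantizer discards evidence that the oracle uses. Nor can the noise be removed waypoint by waypoint, since different states may have overlapping or identical emissions.

We show that the entropy of the noise can be left out of the cost entirely. What remains is the *information rate* $R$, the mutual information per waypoint between what the user intended and what was recorded. Our results assume a bounded workspace of fixed dimension and Gaussian noise of known covariance. Write $T=n^t$.

- **Algorithm.** For each $\delta>0$, a polynomial-time predictor has average log-loss regret at most $(R+\delta)/(2t)$ on every model, once $n$ and $t$ exceed constants depending on $\delta$ and the workspace (Theorem 8). This is unconditional.
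- **Lower bound.** Under the noisy-XOR conjecture, for each fixed $t\ge1$ and each $R$ up to the capacity of the workspace, every polynomial-time predictor has regret at least $R/(2t+1)-o(1)$ on some model of rate at most $R$ (Theorem 11).
- **Programming time.** With the benefit and penalty used by Dixon et al., our predictor saves at most $\sqrt{(R+\delta)/t}$ less time per waypoint than the oracle (Corollary 9). Under the conjecture, this order is necessary when $R>\log2$ and the workspace contains two positions that call for different suggestions (Theorem 12).

We discuss earlier work in Section 2, derive and analyze the algorithm in Section 3, and prove the lower bounds in Section 4. Section 5 gives conclusions and limitations.

## 2 Related Work

The algorithm of Dixon et al. (2004) belongs to the state-merging family of Stolcke and Omohundro (1994) and Ron et al. (1998). The guarantees of Ron et al. require a finite alphabet and distinguishable states. Spectral methods require well-conditioned transition and emission matrices (Hsu et al., 2012). The method of Kontorovich et al. (2013) for parametric emissions must first recover the mixture components. Liu and Moitra (2024) learn arbitrary discrete HMMs, but they require conditional queries.

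The closest work treats prediction without identification. Sharan et al. (2018) showed that a horizon of $(\log n)/\varepsilon$ observations gives average divergence $\varepsilon$, and that counting over an alphabet $\Sigma$ learns such a predictor from $|\Sigma|^{O((\log n)/\varepsilon)}$ observations. They gave conditional lower bounds that match up to the constant in the exponent for large alphabets. Han et al. (2024) obtained risk $O(\log n\log|\Sigma|/\log T)$ in polynomial time, and a conditional lower bound of order $\log n/(\log T\log\log T)$. For stationary Gaussian HMMs in dimension $d$, they obtained risk $O(n(n+d)\log T/T)$ with no limit on computation. The polynomial-time bounds reach waypoints only through a quantizer, and $\log|\Sigma|$ must then grow as the desired regret shrinks. We replace $O(\log|\Sigma|)$ by $R/2$.

We borrow several ideas. Paying $\log n$ to forget the state between variable-length phrases goes back to Ziv and Lempel (1978). Unbiased inversion of a noise channel is used in universal denoising (Weissman et al., 2005). Approximating a channel output with a random codebook is the soft-covering argument of Wyner (1975) and Han and Verdú (1993). Our matrix learner follows Hazan et al. (2012) and uses the log-determinant regularizer of Christiano (2014), who also notes the square-root saving from splitting a tuple into two halves. Parities were embedded in HMMs by Mossel and Roch (2005), and our reduction refines the constraint-satisfaction embedding of Sharan et al.

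The main new step is the construction, from noisy data alone, of a codebook that represents every frequently visited state at the information rate of the source. We do this without estimating any state.

## 3 The Learning Algorithm

### 3.1 Representing the User

We choose coordinates in which the positioning noise has identity covariance. The workspace $\mathcal W\subset\mathbb R^d$ is compact and lies in the ball $\mathbb B$ of radius $D$ about the origin. Both $d$ and $\mathcal W$ are fixed. Logarithms are natural unless a base is shown.

**Definition 1.** *A user model $\lambda$ is a Markov chain $s_1,s_2,\dots$ with at most $n$ states, together with a distribution $\nu_s$ on $\mathcal W$ for each state $s$. Given the chain, the intended movements $u_i\sim\nu_{s_i}$ are independent. The waypoints are $x_i=u_i+\xi_i$, with independent $\xi_i\sim\mathcal N(0,I)$.*

The initial distribution and the transitions are arbitrary. Point masses $\nu_s$ give the ordinary Gaussian CDHMM. Let $h$ denote differential entropy and put $h_0=\frac d2\log(2\pi e)$. The *information rate* of $\lambda$ and the *capacity* of the workspace are

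$$R(\lambda)=\frac{I(u_{1:T};x_{1:T})}{T}=\frac{h(x_{1:T})}{T}-h_0,\qquad C=\sup I(u;u+\xi),$$

where the supremum is over distributions of $u$ on $\mathcal W$. We have $R(\lambda)\le C\le D^2/2$. For an ordinary Gaussian CDHMM, $R(\lambda)$ is also at most the entropy per step of the hidden path, so it is small for programs that seldom branch.

A *predictor* starts with no data and announces a density for each waypoint before seeing it. Let $\hat p$ be the product of these densities and $p_\lambda$ the true density. The *regret* is

$$\operatorname{Reg}(\lambda)=\frac1T\,\mathrm E\log\frac{p_\lambda(x_{1:T})}{\hat p(x_{1:T})}.$$

This is the average Kullback–Leibler (KL) divergence between the oracle's forecast and the predictor's. The expectation includes any randomness of the predictor. We carry real numbers to polynomially many bits and suppress rounding errors.

### 3.2 Learning Algorithm Overview

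The algorithm works at four scales.

A *block* is so short that the noise can be inverted statistically. This gives a rough dictionary of intended movements.

A *segment* is a run of blocks that carries slightly less than $\log T$ nats of information, as measured by the dictionary. A random codebook of fewer than $T$ words, assembled from the dictionary, then represents the distribution of a segment from any frequently visited state.

A *window* is a pair of consecutive segments. Its halves interact only through the state between them, so the weights on pairs of codewords form a matrix of rank at most $n$. The number of windows needed to learn this matrix is little more than the number of codewords. We pay $\log n$ per window for not knowing its initial state. There are about $RT/(2\log T)$ windows, which gives the bound.

An *epoch* is a run of windows during which the dictionary and codebook are fixed. We rebuild both between epochs because the chain need not mix.

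### 3.3 Learning Algorithm Derivation

We begin with a randomized quantizer of the intended movement. It cannot be applied to the data, but its statistics can be estimated without bias.

**Lemma 1.** *For all $\alpha,\eta>0$ there are a finite set $\mathcal G\subset\mathbb B$ and bounded step functions $\psi_w$, $w\in\mathcal G$, with the following property. For every $u\in\mathbb B$, the numbers $\pi_w(u)=\mathrm E\,\psi_w(u+\xi)$ form a probability vector, and*

$$\sum_{w}\pi_w(u)\,e^{|u-w|^2/\eta}\le e^{\alpha^2}.\tag{1}$$

*Proof.* As $\psi$ ranges over linear combinations of indicators of rational boxes, the functions $u\mapsto\mathrm E\,\psi(u+\xi)$ are dense in the continuous functions on $\mathbb B$. Indeed, a signed measure that annihilates them has zero convolution with the Gaussian, so its Fourier transform vanishes.

Take a continuous partition of unity subordinate to small balls around a fine net $\mathcal G$. Mix in a little of the uniform vector, so that all entries are positive and (1) holds strictly. Approximate each entry uniformly by some $\mathrm E\,\psi_w(u+\xi)$, and then add $(1-\sum_{w'}\psi_{w'})/|\mathcal G|$ to each $\psi_w$. The entries now sum to one. Positivity and (1) persist if the approximation is close enough. □

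**Parameters.** Fix $\alpha\in(0,1/100)$. Choose $\eta\in(0,1/2)$ with $-d\log(1-\eta)\le\alpha$, and apply Lemma 1. Let $G=|\mathcal G|$, let $\Psi\ge1$ bound all $|\psi_w|$, and put $B=1+4D^2+2d$ and $L=\log T$. The block length is $b=\lceil L/(\alpha r)\rceil$. Here $r$ is a constant integer, large enough that for all large $T$,

$$Bb\le\alpha L,\qquad (G\Psi)^{2b}\le\sqrt T.$$

For large $T$ we also have $rb\le2L/\alpha$. Finally, set

$$\kappa=\frac{\alpha}{4r},\qquad K=\lceil T^{1-\kappa}\rceil,\qquad M=\lceil T^{1-24\alpha}\rceil,\qquad \Lambda=T^{11\alpha}.$$

An epoch has $K$ windows, and a codebook has $M$ words.

**Dictionary.** At the start of an epoch, compute for each $w\in\mathcal G^b$

$$\hat F(w)=\frac1T\sum_{\text{past blocks }x}\ \prod_{l=1}^b\psi_{w_l}(x_l).$$

The dictionary is the probability vector $\hat\mu$ proportional to $\max\{\hat F,0\}+G^{-b}$. It defines two densities on blocks,

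$$q=\hat\mu*\mathcal N(0,\eta I),\qquad \bar q=\hat\mu*\mathcal N(0,I).$$

We extend both to sequences of blocks by taking products.

**Segments.** The *score* of a block $x$ is

$$\sigma(x)=\alpha b+\max\{0,\,-\log\bar q(x)-bh_0\}.\tag{2}$$

A segment ends as soon as the total score of its blocks reaches $(1-33\alpha)L$. It therefore has at most $r$ blocks. The possible segments form a disjoint union of subsets of $\mathbb R^{dbj}$, $j\le r$, which we equip with Lebesgue measure. Since the end of a segment is a bounded stopping time, any sequence of one-step forecasts defines a probability density on segments. In particular, $\bar q$ does.

**Codebook.** Draw $M$ independent codewords $z^1,\dots,z^M$, each made of $r$ independent blocks from $q$. For a segment $x$ with $j$ blocks, let $g_z(x)$ be the Gaussian density whose mean is the first $j$ blocks of $z$ and whose covariance is $(1-\eta)I$. Write $g_m=g_{z^m}$, and let $g_0$ be the standard Gaussian density on segments.

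A nonnegative $M\times M$ matrix $\Theta$, with average entry $\langle\Theta\rangle$, defines a probability density on windows:

$$p_\Theta=\frac{N_\Theta}{2+\langle\Theta\rangle},\qquad N_\Theta(x,x')=g_0(x)g_0(x')+\frac1{M^2}\sum_{m,m'=1}^M(1+\Theta_{mm'})\,g_m(x)g_{m'}(x').\tag{3}$$

After observing the window $(x,x')$, we charge the loss

$$\ell(\Theta)=-\log N_\Theta(x,x')+\langle\Theta\rangle+1\ \ge\ -\log p_\Theta(x,x').\tag{4}$$

This loss is convex. The absolute values of the entries of its gradient sum to at most $2$, so it is $2$-Lipschitz in the entrywise maximum norm.

Call $\Theta$ *admissible* if it is nonnegative and $\Theta_{mm'}=U_m\cdot V_{m'}$ for vectors with $\max_m|U_m|\cdot\max_{m'}|V_{m'}|\le\Lambda$. The next lemma is a form of Christiano's (2014) bound.

**Lemma 2.** *There is a polynomial-time online rule for choosing admissible matrices whose total loss, over any sequence of at most $K$ losses of the form (4), exceeds that of every fixed admissible matrix by at most $10\Lambda\sqrt{MK}$.*

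*Proof.* The admissible matrices are $\Lambda$ times the nonnegative upper-right blocks of the $2M\times2M$ matrices $X\succeq0$ with diagonal at most $1$. On this convex set, $\Phi(X)=-\log\det(I+X)$ has range at most $2M\log2$, by Hadamard's inequality.

Put $Y=I+X$. The second derivative of $\Phi$ in a symmetric direction $E$ is $\|Y^{-1/2}EY^{-1/2}\|_F^2$, and

$$|E_{ij}|\le\sqrt{Y_{ii}Y_{jj}}\ \|Y^{-1/2}EY^{-1/2}\|_F\le2\|Y^{-1/2}EY^{-1/2}\|_F.$$

Thus $\Phi$ is $\frac14$-strongly convex in the maximum norm.

We use follow-the-regularized-leader. Its regret is at most the range of the regularizer, plus $K$ times the squared Lipschitz constant divided by the modulus of strong convexity (Shalev-Shwartz, 2012, Theorem 2.11). With regularizer $\Phi/\theta$, this is $2M(\log2)/\theta+16\theta K\Lambda^2$. The best $\theta$ gives less than $9.5\Lambda\sqrt{MK}$. The remaining slack allows each convex program to be solved to inverse-polynomial accuracy. □

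**Algorithm** `Learn-Windows`

```
1: for each epoch
2:    compute the dictionary from all past blocks
3:    draw a new codebook and restart the rule of Lemma 2
4:    for each of the K windows of the epoch
5:       obtain Θ from the rule
6:       until two segments have ended
7:          forecast the next waypoint by conditioning the
            mixture (3) on the window so far
8:       give the loss (4) to the rule
```

### 3.4 Learning Algorithm Running Time

**Theorem 3.** *For fixed $d$, $D$, and $\alpha$, `Learn-Windows` runs in time polynomial in $T$.*

*Proof.* The dictionary has $G^b\le T^{1/4}$ entries, so building it, sampling $q$, and evaluating $\bar q$ take polynomial time. The mixture (3) has $M^2+1$ components. Each supplies an explicit Gaussian forecast, because the observed waypoints determine when it switches codewords. Line 7 is therefore Bayes' rule on polynomially many weights. Lemma 2 covers Line 5. □

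### 3.5 Bounding the Number of Windows

For the rest of Section 3, assume that $T$ is large and $n\le T^{\kappa/4}$. We let the user continue until the window containing waypoint $T$ is complete, and we write $J$ for the number of windows. A quantity is *negligible* if it is $O(T^{1-c})$, where $c>0$ and the implied constant depend only on $d,D,\alpha$.

For the analysis, attach to each waypoint a label $w_i\sim\pi(u_i)$, drawn independently given $u_i$. Let $\mu_s$ be the distribution of the labels of a block that starts in state $s$. Call $s$ *known* in an epoch if $\mu_s\le3T^\kappa\hat\mu$ entrywise.

**Lemma 4.** *The expected number of blocks that start in a state not known in their epoch is negligible.*

*Proof.* Given the past and the initial state $s$ of a block, the product $\prod_l\psi_{w_l}(x_l)$ has mean $\mu_s(w)$. Let $F=T^{-1}\sum\mu_s$, summed over the initial states of past blocks. Then $T(\hat F(w)-F(w))$ is a martingale with at most $T$ increments, each bounded by $2\Psi^b$. By Azuma's inequality and a union bound, $|\hat F-F|\le G^{-b}$ for all $w$ and at all times, except with probability $2T^2e^{-\sqrt T/8}$.

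On this event, $\max\{\hat F,0\}+G^{-b}$ dominates $F$ and has total mass at most $3$, so $\hat\mu\ge F/3$. A state is therefore known in every epoch that begins after it has started $T^{1-\kappa}$ blocks. An epoch has at most $2rK$ blocks. The number in question is thus at most $n(T^{1-\kappa}+2rK)$, which is negligible. □

**Lemma 5.** $\displaystyle \mathrm E J\le1+\frac{(R(\lambda)+4\alpha)\,T}{2(1-33\alpha)L}.$

*Proof.* Consider a block $x=u+\xi$, conditional on the past and on its initial state $s$. Let $p_s$ be its density, and write

$$Y=-\log\bar q(x)-bh_0=\log\frac{\mathcal N(x;u,I)}{\bar q(x)}+\frac{|\xi|^2-db}{2}.$$

The first term is below $-y$ with probability at most $e^{-y}$. The second has mean zero and variance $db/2$. The negative part of $Y$ therefore has mean at most $1+\sqrt{db}\le\alpha b$. By (2),

$$\mathrm E\,\sigma(x)\le2\alpha b+h(p_s)-bh_0+\mathrm{KL}(p_s\|\bar q).$$

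If $s$ is known, then convexity of the divergence and Jensen's inequality applied to (1) give

$$\mathrm{KL}(p_s\|\bar q)\le\log(3T^\kappa)+\tfrac12\mathrm E|u-w|^2\le\log(3T^\kappa)+\tfrac12\eta\alpha^2b\le\alpha b.$$

For any $s$, convexity bounds the divergence by $2D^2b$. By Lemma 4, blocks with unknown initial states contribute a negligible amount.

Now sum over the blocks completed by time $T$. The entropy of a block given its initial state equals its entropy given that state and the earlier blocks. This is at most its entropy given the earlier blocks alone. Hence the terms $h(p_s)-bh_0$ have expected sum at most $TR(\lambda)$, and the expected total score is at most $(R(\lambda)+4\alpha)T$. Each of the first $J-1$ windows uses at least $2(1-33\alpha)L$ of this score. □

### 3.6 Bounding Prediction Error

Split the noise as $\xi_i=\xi_i'+\xi_i''$, with independent parts of covariance $\eta I$ and $(1-\eta)I$. Put $z_i=u_i+\xi_i'$. The waypoints then have exactly the conditional density $g_z$. For this reason, an error in the dictionary will enlarge the codebook but will not bias the predictions.

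Start a sequence of blocks in state $s$. Let $a^j_{ss'}(z)$ be the joint density of its first $j$ blocks of $z$ and the event that block $j+1$ starts in $s'$. For a segment $x$ with $j$ blocks, put

$$A_{ss'}(x)=\int a^j_{ss'}(z)\,g_z(x)\,dz.$$

This is the joint density of the segment and the state that follows it. By the strong Markov property, a window that starts in $s$ has conditional density

$$P_s(x,x')=\sum_{s',s''}A_{ss'}(x)A_{s's''}(x').\tag{5}$$

Call a segment *typical* if its realized values $s,s',j,z,x$ satisfy

$$a^j_{ss'}(z)\le T^{5\alpha}q(z)\qquad\text{and}\qquad g_z(x)\le T^{1-30\alpha}A_{ss'}(x).\tag{6}$$

**Lemma 6.** *The expected number of atypical segments is negligible.*

*Proof.* Condition on the past and on the initial state $s$ of a segment.

*First inequality.* Fix $j\le r$, and let $S_j$ be the set where $\sum_{s'}a^j_{ss'}>T^{5\alpha}q$. Then $q(S_j)\le T^{-5\alpha}$. Let $\mathcal E_j$ be the event that the next $j$ blocks all start in known states and their $z$-values lie in $S_j$.

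Let $\mathrm P$ be the true joint law of the states and of $u,w,z$ on these blocks. Let $\mathrm P'$ be the same law, except that $z$ is drawn from $\mathcal N(w,\eta I)$ instead of $\mathcal N(u,\eta I)$. Summing over the initial states of the blocks, and using the definition of a known state, we obtain

$$\mathrm P'(\mathcal E_j)\le(3nT^\kappa)^j\,q(S_j)\le T^{-4\alpha}.$$

By (1),

$$\mathrm E'\Big[\big(d\mathrm P/d\mathrm P'\big)^2\Big]=\mathrm E\,e^{|u-w|^2/\eta}\le e^{\alpha^2rb}\le T^{2\alpha}.$$

The Cauchy–Schwarz inequality gives $\mathrm P(\mathcal E_j)\le T^{-\alpha}$. If the first inequality of (6) fails, then either some $\mathcal E_j$ occurs or the segment contains a block counted by Lemma 4.

*Second inequality.* On one block, $-\log\mathcal N(\xi'';0,(1-\eta)I)$ has mean at least $b(h_0-\alpha/2)$. Also $\sigma(x)\le b(1+4D^2)+|\xi|^2$, since all coordinates of the dictionary words lie in $\mathbb B$. By chi-square tail bounds, except with probability $e^{-\Omega(b)}=T^{-\Omega(1)}$, each of the next $r$ blocks satisfies

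$$\mathcal N(\xi'';0,(1-\eta)I)\le e^{-b(h_0-\alpha)},\qquad \sigma(x)\le Bb\le\alpha L.$$

By (2), each block also has $\bar q(x)\ge e^{-\sigma(x)-b(h_0-\alpha)}$. The score of the segment overshoots its threshold by at most $\alpha L$. Multiplying over its blocks therefore gives

$$g_z(x)\le T^{1-32\alpha}\,\bar q(x).$$

Finally, $\bar q$ is a probability density on segments. The event $A_{ss'}(x)<T^{-2\alpha}\bar q(x)$ thus has probability at most $nT^{-2\alpha}\le T^{-\alpha}$. Outside these events, the second inequality holds.

There are at most $T$ segments, and the claim follows by summing. □

We next exhibit one good matrix for each epoch. It depends on the unknown model and is used only in the analysis. Define

$$\omega_{ss'}(z)=\sum_{j=1}^r\min\Big\{\frac{a^j_{ss'}(z)}{q(z)},\,T^{5\alpha}\Big\},\qquad \Theta^*_{mm'}=\frac1{nr^2}\sum_{s,s',s''}\omega_{ss'}(z^m)\,\omega_{s's''}(z^{m'}),$$

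where the $j$th ratio is evaluated on the first $j$ blocks of $z$. A window that starts in $s$ *fails* if

$$N_{\Theta^*}(x,x')<\frac{P_s(x,x')}{32nr^2}.$$

**Lemma 7.** *The matrix $\Theta^*$ is admissible. The mean of $\langle\Theta^*\rangle$ over the codebook is at most $2$. The expected number of failing windows is negligible.*

*Proof.* Factor $\Theta^*$ through the middle state $s'$. The factors $(nr)^{-1}\sum_s\omega_{ss'}$ and $r^{-1}\sum_{s''}\omega_{s's''}$ are bounded by $T^{5\alpha}$ and $nT^{5\alpha}$. The product of the Euclidean norms is at most $n^2T^{10\alpha}\le\Lambda$, so $\Theta^*$ is admissible.

For each $s$, the sum $\sum_{s'}\omega_{ss'}(z^m)$ has mean at most $r$. Each off-diagonal entry of $\Theta^*$ therefore has mean at most $1$. The diagonal contributes at most $\Lambda/M\le1$ to $\langle\Theta^*\rangle$.

For the last claim, note that the dictionaries and the segmentation do not depend on the codebooks. Even given the entire history of the user, the codewords of an epoch are independent draws from that epoch's $q$. Put

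$$\hat A_{ss'}(x)=\frac1M\sum_m\omega_{ss'}(z^m)\,g_m(x),$$

and call a segment *covered* if $\hat A_{ss'}(x)\ge A_{ss'}(x)/4$ for its realized states.

Given the past and $s,s',x$, the posterior density of $z$ is $a^j_{ss'}(z)g_z(x)/A_{ss'}(x)$. Let $\gamma$ be the posterior probability of (6). The variables

$$Y_m=\frac{a^j_{ss'}(z^m)\,g_m(x)}{q(z^m)\,A_{ss'}(x)}\ \mathbf 1\{z^m\text{ satisfies (6)}\}$$

are independent, have mean $\gamma$, and lie in $[0,T^{1-25\alpha}]$. Their average is at most $\hat A_{ss'}(x)/A_{ss'}(x)$. If $\gamma\ge1/2$, Chebyshev's inequality shows that the segment is covered except with probability $8T^{-\alpha}$. By Markov's inequality, the probability that $\gamma<1/2$ is at most twice the probability that the segment is atypical. Lemma 6 now shows that the expected number of uncovered segments is negligible.

For a window, (3) gives

$$N_{\Theta^*}(x,x')\ge\frac1{nr^2}\sum_{s',s''}\hat A_{ss'}(x)\hat A_{s's''}(x').$$

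Given the past, the codebook, and $s,x,x'$, the posterior of $(s',s'')$ is proportional to the terms of (5). If both segments are covered with posterior probability at least $1/2$, the last sum is at least $P_s/32$. The probability of failure is therefore at most twice the probability that one of the two segments is uncovered. □

**Theorem 8.** *For all $d,D,\delta>0$ there are constants $\alpha,n_0,t_0$ with the following property. If $n\ge n_0$ and $T\ge n^{t_0}$, then on every user model with at most $n$ states, `Learn-Windows` has*

$$\operatorname{Reg}(\lambda)\le\big(R(\lambda)+\delta\big)\,\frac{\log n}{2\log T}.$$

*The algorithm is given only $d,D,\delta$, and $T$.*

*Proof.* Take $t_0=4/\kappa$, so that $n\le T^{\kappa/4}$. Each waypoint contributes a nonnegative conditional divergence to the regret, so completing the last window cannot decrease the total.

Given the past and its initial state $s$, a window has density $P_s$. By Gibbs' inequality, the oracle's expected log density on the window is at most that of $P_s$. Using (4),

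$$T\operatorname{Reg}(\lambda)\le\mathrm E\sum_{\text{windows}}\big[\log P_s(x,x')+\ell(\Theta)\big].$$

For large $T$ we have $100\Lambda^2M\le K$. By Lemma 2, replacing $\Theta$ by $\Theta^*$ costs at most $K$ per epoch, and so at most $J+K$ in total.

On a window that does not fail, $\log(P_s/N_{\Theta^*})\le\log(32nr^2)$. On any window,

$$\log\frac{P_s}{N_{\Theta^*}}\le\log\frac{P_s(x,x')}{g_0(x)g_0(x')}\le2rbD\max_i|x_i|,$$

because $\mathcal N(x_i;u,I)\le e^{D|x_i|}\mathcal N(x_i;0,I)$ for $u\in\mathbb B$. Let $J'\le T$ be the number of failures. Since $\mathrm E\max_i|x_i|^2=O(L)$, the Cauchy–Schwarz inequality bounds their expected contribution by $O(L^{3/2}\sqrt{T\,\mathrm EJ'})$. This is negligible by Lemma 7.

By the same lemma, the terms $\langle\Theta^*\rangle+1$ contribute at most $3\,\mathrm EJ$. Altogether,

$$T\operatorname{Reg}(\lambda)\le\big(\log n+\log(32r^2)+4\big)\,\mathrm EJ+O(T^{1-c}).$$

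Apply Lemma 5 and take $n_0$ large. Then

$$\operatorname{Reg}(\lambda)\le\frac{(1+\alpha)(R(\lambda)+5\alpha)}{1-33\alpha}\cdot\frac{\log n}{2\log T}.$$

Since $R(\lambda)\le D^2/2$, a sufficiently small $\alpha$ gives the claim. □

### 3.7 Prediction

A PRP system must turn its forecast into a suggestion or remain silent. Fix a tolerance $\rho>0$. Following the accounting of Dixon et al. (2004), a suggestion within distance $\rho$ of the next waypoint saves $0.9$ units of time, any other suggestion costs $0.1$, and silence saves nothing. The *shortfall* of a system is the expected saving per waypoint of the best policy that knows $\lambda$, minus that of the system.

**Corollary 9.** *In the setting of Theorem 8, a polynomial-time system has shortfall at most $\sqrt{(R(\lambda)+\delta)\log n/\log T}$.*

*Proof.* Run the predictor with $\delta/2$. Choose the action with the greatest forecast saving, among silence and the points of a $1/T$-net of $\mathbb B$. The oracle loses only $O(1/T)$ by restricting itself to these actions, since projecting a suggestion onto $\mathbb B$ moves it no farther from any intended movement.

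The savings of two actions differ by at most $1$. Acting on the forecast therefore loses at most twice its total-variation distance from the oracle's forecast. By the inequalities of Pinsker and Jensen, the shortfall is at most $\sqrt{2\operatorname{Reg}(\lambda)}+O(1/T)$. □

## 4 Limits of Polynomial-Time Prediction

In this section, we construct users on whom Theorem 8 cannot be improved. All of them are ordinary Gaussian CDHMMs. The bounds apply to any randomized predictor whose log densities, or suggestions, can be computed in time polynomial in $T$. The predictor may know $n$ and $R$.

### 4.1 Methodology

A *noisy $k$-XOR sample* consists of a uniform $k$-subset of $v$ variables and their parity under a uniform secret assignment, flipped with probability $p$. All samples share the secret and are otherwise independent.

**Conjecture (noisy XOR).** *Fix $k\ge3$, $p\in(0,1/2)$, and $a<k/2$. No family of polynomial-size circuits distinguishes $\lceil v^a\rceil$ noisy $k$-XOR samples from samples with uniform labels, with advantage $1/3$, for infinitely many $v$.*

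This standard assumption, also called sparse learning parity with noise, descends from those of Feige (2002) and Alekhnovich (2003). The threshold $k/2$ is supported by lower bounds for statistical algorithms (Feldman et al., 2015) and for sum-of-squares refutation (Kothari et al., 2017).

We need labels with many bits. Draw uniform tables $f_1,\dots,f_k:[v]\to\{0,1\}^e$. A *planted frame* consists of independent uniform indices $i_1,\dots,i_k$ and the label $f_1(i_1)\oplus\dots\oplus f_k(i_k)$, with each bit flipped independently with probability $p$. A *null frame* has an independent uniform label.

**Lemma 10.** *Assume the conjecture, and let $e=O(\log v)$ and $a<k/2$. Polynomial-size circuits have advantage $o(1)$ in distinguishing $\lceil v^a\rceil$ planted frames from null frames.*

*Proof.* Suppose the advantage exceeds a constant infinitely often. Replace the label coordinates by uniform bits one at a time. Some step has advantage $\Omega(1/e)$. The other coordinates can be simulated, so we obtain a test for one-bit labels with this advantage.

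Repeat the test on $O(e^2)$ fresh batches. In each batch, add the parities of an independent uniform assignment to the labels. This makes the secrets of the batches independent. Thresholding the number of acceptances raises the advantage to $1/2$.

Finally, one-bit frames are obtained from ordinary samples on $kv$ variables by keeping the constant fraction that have one variable in each of $k$ fixed parts. We use $O(v^a\log^2v)$ samples in all, contradicting the conjecture. □

### 4.2 Performance as a Function of Program Length

**Theorem 11.** *Assume the noisy-XOR conjecture. Fix $0<R\le C$, $t\ge1$, $\delta>0$, and a polynomial-time predictor. For all large $n$, with $T=\lceil n^t\rceil$, some Gaussian CDHMM with at most $n$ states, means in $\mathcal W$, and $R(\lambda)\le R$ has*

$$\operatorname{Reg}(\lambda)\ge\frac{R}{2t+1}-\delta.$$

*Proof.* Fix a large integer $m$, and put

$$\theta=\frac1{m+2},\qquad v=2^{\lfloor\theta\log_2n\rfloor},\qquad k=\lfloor2t/\theta\rfloor+1,\qquad \beta=\Big\lceil\frac{\log v}{(1-\theta)R}\Big\rceil.$$

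For large $n$, we have $T\le v^a$ with a constant $a<k/2$. Choose $p$ so that its binary entropy is at most $\theta$ bits. By Shannon's coding theorem, which applies at every rate below $C$, there are $v$ codewords in $\mathcal W^\beta$ that can be decoded from Gaussian noise with average error $o(1)$.

*The user.* Use labels of $m\log_2v$ bits, regarded as $m$ symbols of $[v]$. The user generates planted frames, and intends in turn the codewords of the $k+m$ symbols of each frame. A state records the position in the frame, the current symbol, and the running XOR. For fixed tables this is a CDHMM with $O(v^{m+1}\log n)\le n$ states. Its intended movements have entropy at most $(T/\beta+1)\log v\le RT$, so $R(\lambda)\le R$.

*The oracle's advantage.* Keep only the $F$ complete frames, which cannot increase the total regret. Let $p_0$ be the waypoint density under null frames. It is a product over symbols and can be evaluated in polynomial time. By Fano's inequality, each factor has entropy at least $\beta h_0+(1-o(1))\log v$. Averaged over the tables, each symbol of a planted frame is uniform. Hence

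$$-\mathrm E\log p_0\ge F(k+m)\big(\beta h_0+(1-o(1))\log v\big).$$

Given the tables, a frame has entropy at most $(k+\theta m)\log v$, so

$$-\mathrm E\log p_\lambda\le F(k+m)\beta h_0+F(k+\theta m)\log v.$$

Subtracting gives

$$\frac1T\,\mathrm E\log\frac{p_\lambda}{p_0}\ge\frac{(1-\theta)^2mR}{k+m}-o(1).$$

For $m$ large enough, and then $n$ large, this exceeds $R/(2t+1)-\delta/2$.

*The test.* Suppose the theorem fails for infinitely many $n$. Given frames, encode them, add Gaussian noise, run the predictor, and compute $S=\log(\hat p/p_0)$. Accept if $S>\sqrt T$.

For null frames, $\mathrm Ee^S\le1$, so the test accepts with probability at most $e^{-\sqrt T}$. For planted frames, $\mathrm ES\ge\delta T/2$. We also have $p_\lambda\le v^{F(k+m)}p_0\le e^{RT}p_0$, and the positive part of $\log(\hat p/p_\lambda)$ has mean at most $1$. Thus

$$\delta T/2\le\sqrt T+RT\,\Pr\{S>\sqrt T\}+1.$$

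The test accepts planted frames with probability bounded away from zero. This contradicts Lemma 10. □

### 4.3 Impact on Programming Time

An error in the forecast costs time only if it changes the suggestion.

**Definition 2.** *Two points $u^0,u^1\in\mathcal W$ are $\Delta$-competing if two actions $a^0,a^1$ are both optimal for the even mixture of $\mathcal N(u^0,I)$ and $\mathcal N(u^1,I)$, and the expected saving of $a^0$ exceeds that of $a^1$ by $\Delta>0$ under $\mathcal N(u^0,I)$.*

If $\Pr\{|\xi|\le\rho\}>0.2$, then any two sufficiently distant points compete. In that case some suggestion beats silence, and no optimal suggestion is equidistant from the two points. An optimal suggestion and its mirror image serve as $a^0$ and $a^1$.

**Theorem 12.** *Assume the noisy-XOR conjecture, and suppose that $\mathcal W$ contains two $\Delta$-competing points. Fix $\log2<R\le C$ and $t\ge\max\{1,R\}$. For every polynomial-time system and all large $n$, with $T=\lceil n^t\rceil$, some Gaussian CDHMM with at most $n$ states, means in $\mathcal W$, and $R(\lambda)\le R$ causes shortfall at least $\frac{\Delta}{25}\sqrt{R/t}$.*

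*Proof.* Use the preceding construction with $m=1$ and $p=0.1$, but encode the label differently. Let $Q$ be the least odd integer with $Q\ge8t/R$, so that $Q\le10t/R$. For each label bit $y$, draw $Q$ uniform bits conditioned to have majority $y$. For each of them, intend $u^0$ or $u^1$ accordingly. Call these steps *choices*.

A counter implements the conditioning, so there are $O(v^2\log n)\le n$ states. The intended movements have entropy per step at most $\max\{2R/3,\log2\}+o(1)\le R$. Since $k\le7t$, we have $k\beta\le Q\log_2v$ for large $n$. Choices therefore make up at least half of each frame.

Under null frames, the choices are independent and uniform. Let $V_0$ be the best possible saving per waypoint in that case. It is attained by a policy that looks only at the current codeword on index steps, and plays either $a^0$ or $a^1$ on choices.

Under planted frames, an oracle can use the same policy on index steps. It then decodes the indices with error $o(1)$, computes each noiseless label bit $y'$, and plays $a^{y'}$ on the corresponding choices. The correlation between one of $Q$ uniform signs and their majority is

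$$2^{1-Q}\binom{Q-1}{(Q-1)/2}\ge\sqrt{\frac{2}{\pi Q}}.$$

Each choice thus has correlation $\chi\ge0.8\sqrt{2/(\pi Q)}$ with $y'$. Averaged over the tables, $y'$ is uniform, and the saving on a choice increases by $\chi\Delta/2-o(1)$. The oracle therefore saves at least

$$V_0+\frac{\chi\Delta}4-o(1)\ \ge\ V_0+\frac{\Delta}{20}\sqrt{R/t}-o(1)$$

per waypoint.

If the theorem failed for infinitely many $n$, the system's expected saving would exceed $V_0$ by a constant on planted frames. On null frames it is at most $V_0$. Accepting with probability equal to the realized average saving plus $0.1$ would then contradict Lemma 10. □

### 4.4 Discussion of Results

Define

$$\varepsilon^*(R,t)=\inf_{\text{predictors}}\ \limsup_{n\to\infty}\ \sup_\lambda\ \operatorname{Reg}(\lambda).$$

Here $T=\lceil n^t\rceil$, the infimum is over polynomial-time predictors, and the supremum is over user models with at most $n$ states and $R(\lambda)\le R$. Theorems 8 and 11 give the following law.

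**Corollary 13.** *Assume the noisy-XOR conjecture. For every $0<R\le C$,*

$$\lim_{t\to\infty}\ t\,\varepsilon^*(R,t)=\frac R2.$$

Equivalently, the program length at which regret $\varepsilon$ becomes attainable in polynomial time is $n^{(1+o(1))R/(2\varepsilon)}$ as $\varepsilon\to0$. The dimension, the shape of the workspace, and the precision of the user enter the leading term only through $R$. If the user is unrestricted, then $R=C$, and the Shannon capacity of the workspace determines the cost of efficient prediction.

## 5 Conclusions

We derived a polynomial-time predictor for CDHMMs of arbitrary topology, in a bounded workspace of fixed dimension with known Gaussian noise. Its regret is governed by the information that the user puts into each waypoint. Under the noisy-XOR conjecture, its leading constant is optimal at every rate up to capacity.

The results are asymptotic. The constants $n_0$ and $t_0$ depend on the workspace and on $\delta$, and we have not tried to make them small. The algorithm solves a large convex program for each window, so it is not yet a real-time tool. It produces forecasts and does not recover the user's graph. Two questions remain open: whether the same regret is possible in nearly linear time, and whether the constant $R/2$ survives when each state has its own unknown noise distribution.
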